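# A Short Proof for the Coin Weighing Problem with a Spring Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among $n$ coins of two known weights, $d$ are counterfeit, and a spring scale reports the total weight of any chosen subset. Bshouty gave a deterministic adaptive polynomial time algorithm that identifies the counterfeit coins in

$$\frac{2d\log\frac nd}{\log d}+O\left(\frac d{\log d}+\frac{d(\log\log d)\log\frac nd}{(\log d)^2}\right)$$

weighings. We give a short, self-contained proof of this theorem for all $3\le d\le n$. We keep his halving strategy and replace his Fourier construction of detecting matrices by a single induction on the number of rows.

The same argument gives his bounds, with the same constants, for coins of non-negative integer weights with total $W$, where $\min(n,W)\ge3$.

**Keywords:** Combinatorial Search, Coin Weighing, Detecting Matrix.

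## 1 Introduction

In the *coin weighing problem with a spring scale* [S60], each of $n$ coins has one of two known weights, and we must classify the coins by weighing as few subsets as possible. The size of each weighed subset is known, so we may take true coins to weigh $0$ and counterfeit coins to weigh $1$. Logarithms are to base $2$, and all constants in $O(\cdot)$ are absolute.

For non-adaptive algorithms the answer is $(2+o(1))n/\log n$. The lower bound is due to Erdős and Rényi [ER63], and the constructions to Lindström [L64, L65, L71] and to Cantor and Mills [CM66].

In the *$d$-coin weighing problem* exactly $d$ coins are counterfeit. A weighing has at most $d+1$ outcomes, so at least $d\log(n/d)/\log(d+1)$ weighings are needed. Grebinski and Kucherov [GK00] attained this order non-constructively. Bshouty [B09] gave an adaptive polynomial time algorithm that uses

$$\frac{2d\log\frac nd}{\log d}+O\left(\frac d{\log d}+\frac{d(\log\log d)\log\frac nd}{(\log d)^2}\right)\tag{1}$$

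weighings. It repeatedly halves blocks of coins of known weight, and it finds the weights of all the halves at once with a detecting matrix. An integer matrix $M$ with $q$ columns is *$(m_1,\dots,m_q)$-detecting* if $Mx$ determines $x$ among the integer vectors with $0\le x_j<m_j$ for all $j$.

The difficulty is to build such a $(0,1)$-matrix when the $m_j$ are unequal, with fast decoding and without losing a constant factor in the number of rows. In [B09] this is done with Fourier analysis on the cube when the number of rows is a power of two. The extension to any number of rows, which is used to get the constant $2$ in (1), is deferred there to a full version.

Several related proofs are known.

- Lindström's construction [L71], for equal $m_j$, uses Möbius functions and an estimate for sums of binary digits. See also Jiang and Polyanskii [JP19].
- The recursions in [CM66, CW79] are elementary and read binary unknowns from parities. Their adaptation to unknowns with $m$ values in [KPW18, Lemma 7], designed for a stronger detecting property, loses a factor $m/2$.
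- Martinsson [M22, Proposition 3.4] derives the optimal order for the $d$-coin problem from a general theory of query games, with an unspecified constant.

In this paper we prove (1) for all $3\le d\le n$, using none of these results. The idea is to let the entries of the matrix grow during the induction. The difference of two rows with entries bounded by $t$ can be any row with entries bounded by $2t$. From this we show that $k$ rows with entries bounded by $t$ suffice whenever

$$m_1\cdots m_{q-1}\le t^k\sqrt{k!},$$

where $t$ is a power of two and $t=1/2$ stands for $(0,1)$-matrices. The induction handles every $k$ and unequal $m_j$ directly. It needs no transform, parity argument or digit sums. It also gives a cost that is linear in $\sum_j\log m_j$. All stages of the algorithm can therefore be treated alike, and the analysis reduces to one convergent series.

We then turn to coins of unknown non-negative integer weights with total $W$, a problem studied in [RV97, GK00, B09]. Put $d=\min(n,W)$ and $\rho=\max(n,W)/d$. For $d\ge3$ we show that the same algorithm uses at most

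$$\frac{c\,d\log(1+\rho)}{\log d}\left(1+O\left(\frac{\log\log d}{\log d}\right)\right)$$

weighings, where $c\le4.8030\ldots$ always and $c\to2$ as $\rho\to\infty$. These are the constants stated in [B09].

Several ingredients are borrowed. The halving algorithm and the use of concavity at each stage are Bshouty's. Ruszinkó and Vanroose [RV97] had earlier used Lindström's matrices inside an adaptive search. Positional encoding appears in [L71] and, with mixed radices and a free last digit, in [B09]. Our block matrix has the shape of Plotkin's $(u\mid u+v)$ construction [P60], and it is decoded by successive cancellation, as polar codes are [A09]. The binomial estimate (2) is familiar from Erdős's bound on the product of primes [AZ98]. What is new, as far as we know, is the induction in Theorem 1 and the resulting short proof.

Section 2 constructs the matrices. Section 3 gives the algorithm and proves (1). Section 4 treats general weights.

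## 2 Detecting Matrix and Search Matrix

### 2.1 The Range of the Entries

Define

$$J_{1/2}=\{0,1\},\qquad J_t=\{-t,\dots,t\}\quad\text{for }t=1,2,4,\dots$$

Every $z\in J_{2t}$ is a difference of two elements of $J_t$, namely $z=\lceil z/2\rceil-\lceil -z/2\rceil$.

We will also use

$$\binom ka\le4^a\qquad\text{for }a=\lfloor k/2\rfloor.\tag{2}$$

For even $k$ this follows from $\sum_i\binom ki=2^k$. For odd $k$ it follows because $\binom ka$ occurs twice in that sum.

### 2.2 Detecting Matrix

**Theorem 1** *Let $t\in\{\frac12,1,2,4,\dots\}$, and let $k,q,m_1,\dots,m_q$ be positive integers with*

$$m_1\cdots m_{q-1}\le t^k\sqrt{k!}.$$

*Then there is a $k\times q$ $(m_1,\dots,m_q)$-detecting matrix $M$ with entries in $J_t$. One can build $M$, and find $x$ from $Mx$, in time polynomial in $k$ and the total bit length of $t,m_1,\dots,m_q$.*

**Proof.** We use induction on $k$, for all $t$ simultaneously. An empty product is $1$.

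For $k=1$ take

$$M=(1,\ m_1,\ m_1m_2,\ \dots,\ m_1\cdots m_{q-1}).$$

By hypothesis its entries lie between $1$ and $t$. The $x_j$ are the mixed radix digits of $Mx$, and repeated division finds them.

Now let $k\ge2$, $a=\lfloor k/2\rfloor$ and $b=\lceil k/2\rceil$. By (2) we have $k!\le4^a\,a!\,b!$, so

$$m_1\cdots m_{q-1}\le\Big((2t)^a\sqrt{a!}\Big)\Big(t^b\sqrt{b!}\Big).\tag{3}$$

Let $p\le q$ be the largest index with $m_1\cdots m_{p-1}\le(2t)^a\sqrt{a!}$. It exists, since $2t\ge1$ and so $p=1$ qualifies. If $p<q$, then $m_1\cdots m_p$ exceeds the first factor in (3), and hence $m_{p+1}\cdots m_{q-1}\le t^b\sqrt{b!}$.

Split $x$ into $x'=(x_1,\dots,x_p)$ and $x''=(x_{p+1},\dots,x_q)$. The induction hypothesis gives

- a detecting matrix $A$ for $x'$, with $a$ rows and entries in $J_{2t}$;
- a detecting matrix $C$ for $x''$, with $b$ rows and entries in $J_t$ (if $p=q$, let $C$ have no columns).

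Write $A=A_1-A_2$, where $A_1$ and $A_2$ have entries in $J_t$, and put

$$M=\begin{pmatrix}A_1&C\\A_2&C\end{pmatrix}.$$

When $k$ is odd, omit the last row of the upper copy of $C$ and append a zero row to $A_2$. Thus $M$ has $a+b=k$ rows, and its entries lie in $J_t$.

Let $y=Mx$. For $1\le i\le a$ the two copies of $C$ cancel in

$$y_i-y_{a+i}=(Ax')_i.$$

So we know $Ax'$, and we recover $x'$. Subtracting $A_2x'$ from the last $b$ entries of $y$ leaves $Cx''$, and we recover $x''$.

Construction and decoding each make fewer than $2k$ calls, with recursion depth at most $\lceil\log k\rceil$. Each call performs polynomially many operations on integers of polynomial length, since the square roots can be avoided by comparing squares. ∎

**Corollary 2** *For all positive integers $m_1,\dots,m_q$ and every integer $K\ge2$, there is an $(m_1,\dots,m_q)$-detecting $(0,1)$-matrix with at most*

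$$11K+\frac2{\log K}\sum_{j<q}\log m_j$$

*rows. It can be built and decoded in time polynomial in $K$ and the total bit length of the $m_j$.*

**Proof.** Let $P=m_1\cdots m_{q-1}$, and let $k$ be the least integer with $k\ge11K$ and $K^k\ge P^2$. This $k$ satisfies the stated bound. Since $11>4e$,

$$k!\ge(k/e)^k\ge(4K)^k\ge4^kP^2.$$

So Theorem 1 applies with $t=1/2$. ∎

**Note:** A $(2,\dots,2)$-detecting $(0,1)$-matrix is called a *search matrix*. Taking $q=n$ and $K$ of order $n/\log^3n$ gives one with $(2+o(1))n/\log n$ rows. This is the theorem of Lindström and of Cantor and Mills.

## 3 The $d$-Coin Weighing Problem

We describe the algorithm for non-negative integer weights, so that Section 4 can reuse it. The first weighing finds the total weight $W$. Put

$$d=\min(n,W),\qquad\rho=\frac{\max(n,W)}d,\qquad K=2+\left\lfloor\frac d{\lceil\log d\rceil^3}\right\rfloor.$$

In the $d$-coin problem, $W=d$ and $\rho=n/d$. We assume $d\ge3$. (If $W\le2$, binary search takes at most $2\lceil\log n\rceil$ further weighings. If $n\le2$, weigh each coin.)

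For $0\le\ell\le\lceil\log n\rceil$, cut the list of coins into consecutive *$\ell$-blocks* of $2^\ell$ coins, the last of which may be shorter. For $\ell=\lceil\log n\rceil$ there is one block, of weight $W$. The $0$-blocks are the single coins.

The algorithm runs stages $\ell=\lceil\log n\rceil,\dots,1$. At the start of stage $\ell$ it knows the weights $s_1,\dots,s_q$ of the $\ell$-blocks, where $q=\lceil n/2^\ell\rceil$. The $j$th $\ell$-block consists of one or two $(\ell-1)$-blocks. Call the first of them $S_j$ and its weight $x_j$, so that $0\le x_j\le s_j$. The stage has three steps.

1. Build the $(s_1+1,\dots,s_q+1)$-detecting matrix $M$ of Corollary 2.
2. For each row $i$, weigh the union of the sets $S_j$ with $M_{ij}=1$. The results form the vector $Mx$.
3. Decode $x$. The $(\ell-1)$-blocks have the weights $x_j$ and, where a second block is present, $s_j-x_j$.

After stage $1$ the weight of every coin is known. The algorithm is deterministic, and by Corollary 2 it runs in time polynomial in $n$ and $\log W$.

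### 3.1 Two Inequalities

The cost of stage $\ell$ is governed by

$$B_\ell=\sum_{j<q}\log(1+s_j).$$

**Lemma 3** *We have $B_\ell\le W$. We also have $B_\ell\le u\log(1+W/u)$ for every real $u\ge n/2^\ell$.*

**Proof.** The first bound holds because $1+s\le2^s$ for integers $s\ge0$. For the second, note that $q-1<u$. Apply Jensen's inequality to $\log(1+s)$, with mass $1/u$ at each of $s_1,\dots,s_{q-1}$ and the remaining mass at $0$. The mean is at most $W/u$, so $B_\ell/u\le\log(1+W/u)$. ∎

### 3.2 Analysis of the Algorithm

Write $B=\sum_\ell B_\ell$ and $\varepsilon=(\log\log d)/\log d$.

**Lemma 4** *For $d\ge3$ the number of weighings is at most*

$$\frac{2B}{\log d}\,(1+O(\varepsilon))+O\left(\frac{d\log(1+\rho)}{(\log d)^2}\right).$$

**Proof.** Summing Corollary 2 over the stages gives at most

$$1+11K\lceil\log n\rceil+\frac{2B}{\log K}$$

weighings. Since $\log K\ge\max\{1,\ \log d-3\log\lceil\log d\rceil\}$, we have $1/\log K\le(1+O(\varepsilon))/\log d$. Also $K=O(d/\log^3d)$, and $n\le d\rho$ gives $\lceil\log n\rceil=O(\log d\cdot\log(1+\rho))$. ∎

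**Theorem 5** *For $3\le d\le n$, the algorithm solves the $d$-coin weighing problem in polynomial time with at most*

$$\frac{2d\log\frac nd}{\log d}+O\left(\frac d{\log d}+\frac{d(\log\log d)\log\frac nd}{(\log d)^2}\right)$$

*weighings.*

**Proof.** Let $r=\lceil\log\rho\rceil$. For $\ell\le r$ use the bound $B_\ell\le d$ of Lemma 3. For $\ell=r+i$ with $i\ge1$, use its second bound with $u=d/2^i\ge n/2^\ell$. Then

$$B\le dr+d\sum_{i\ge1}\frac{\log(1+2^i)}{2^i}\le dr+d\sum_{i\ge1}\frac{i+1}{2^i}=d(r+3)\le d(\log\rho+4).\tag{4}$$

Substitute this in Lemma 4, with $\rho=n/d$ and $\log(1+\rho)\le1+\log\rho$. ∎

## 4 The General Coin Weighing Problem

The algorithm needs no change for general weights. It remains to estimate $B$. Define

$$\gamma=\sum_{i\ge1}\frac{\log(1+2^i)}{2^i}=2.4015\ldots,\qquad c_\rho=\frac2{\log(1+\rho)}\sum_{i\ge1}\frac{\log(1+2^i\rho)}{2^i}.$$

The numbers $c_\rho$ are the constants tabulated in [B09, Section 4.2], and $c_1=2\gamma=4.8030\ldots$

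**Theorem 6** *Let $n$ coins have non-negative integer weights with total $W$. Put $d=\min(n,W)$ and $\rho=\max(n,W)/d$, and assume $d\ge3$. The algorithm finds all the weights, in time polynomial in $n$ and $\log W$, with at most*

$$\frac{c\,d\log(1+\rho)}{\log d}\left(1+O\left(\frac{\log\log d}{\log d}\right)\right)$$

*weighings, where*

$$c=\min\left\{2\gamma,\ 2+\frac8{\log(1+\rho)}\right\}.$$

*If $W\ge n$, the bound also holds with $c=c_\rho$.*

For very large $W$, such as $W>n^2$, it is better to use $n$ weighings of single coins.

By Lemma 4 it suffices to show that $2B\le c\,d\log(1+\rho)$. For the first value of $c$ this follows from

$$B\le d(\log\rho+4)\qquad\text{and}\qquad B\le\gamma d\log(1+\rho),\tag{5}$$

which we now prove in each of the two cases.

### 4.1 Analysis when $W\ge n$

Here $d=n$ and $W=\rho d$. Lemma 3 with $u=d/2^\ell$ gives

$$B\le d\sum_{\ell\ge1}\frac{\log(1+2^\ell\rho)}{2^\ell}=\frac{c_\rho}2\,d\log(1+\rho).$$

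This proves the assertion about $c_\rho$. Since $1+2^\ell\rho\le\rho(1+2^\ell)$, it also gives $B\le d(\log\rho+\gamma)$. Both bounds in (5) follow, because $2<\gamma<4$ and $\log(1+\rho)\ge1+\frac12\log\rho$.

### 4.2 Analysis when $W\le n$

Here $d=W$ and $n=\rho d$. The proof of (4) used only Lemma 3, so the first bound in (5) holds.

For the second, write $\rho=2^r\sigma$ with an integer $r\ge0$ and $1\le\sigma<2$. Use $B_\ell\le d$ for $\ell\le r$, and take $u=\sigma d/2^i$ in Lemma 3 for $\ell=r+i$. This gives

$$\frac Bd\le r+\sum_{i\ge1}\frac\sigma{2^i}\log\left(1+\frac{2^i}\sigma\right).$$

Each summand is concave in $\sigma$, so it lies below its tangent at $\sigma=1$. Therefore

$$\frac Bd\le r+\gamma+(\sigma-1)\left(\gamma-\sum_{i\ge1}\frac{\log e}{1+2^i}\right)\le\gamma+1.4\,(r+\sigma-1).\tag{6}$$

The last step holds because $\gamma<2.41$ and the first five terms of the sum add up to more than $1.05$.

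On the other hand, concavity on $[1,2]$ gives $\log(1+\sigma)\ge1+(\sigma-1)\log\frac32$. Applying $1+2z\ge\frac32(1+z)$, valid for $z\ge1$, a total of $r$ times, we get

$$\log(1+\rho)\ge1+(r+\sigma-1)\log\tfrac32.$$

Since $\gamma\log\frac32>1.4$, comparison with (6) gives $B\le\gamma d\log(1+\rho)$. This proves (5) and Theorem 6. ∎
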